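# On the Choice of Momentum in Stochastic Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, noisy gradient descent and its heavy-ball variant concentrate on global minimizers as the noise vanishes. Many other rules for averaging past gradients are in use. We determine which of them share this property, among all linear time-invariant methods with finitely many stable buffers and isotropic Gaussian noise. If memory and noise satisfy the fluctuation–dissipation relation, the Gibbs law is stationary. Otherwise there is a smooth double well, of arbitrarily small curvature, on which the method concentrates on the wrong minimum, and no monotone annealing schedule repairs this. In particular, the heavy ball is the only nontrivial average of stochastic gradients that always selects the global minimum. For the discrete algorithm with fixed weights, we compute the escape barrier of a double well in any dimension, to second order in the learning rate. Between two minima of equal loss, Polyak's momentum selects the flatter one, whereas Nesterov's momentum with coefficient at least $1/2$ selects the sharper one.

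**Keywords:** nonconvex optimization, momentum, memory kernel, fluctuation–dissipation relation, escape barrier, minimum selection

**AMS subject classification:** 60F10, 60H10, 68T05, 90C26

## 1 Introduction

One of the few guarantees available for general non-convex objectives comes from noise. When gradient descent on $f$ is perturbed by isotropic Gaussian noise, its continuous-time limit has the Gibbs law, proportional to $e^{-f/T}$, as its equilibrium. This law concentrates on the global minimizers as the temperature $T$ tends to zero. Polyak's heavy ball has the same equilibrium.

Many other forms of momentum are used in practice. They can be written as
$$x_{n+1}=x_n-s\sum_{j\ge0}w_j\big(\nabla f(x_{n-j})-\sigma\xi_{n-j}\big),\qquad \sum_{j\ge 0}w_j=1,\tag{1.1}$$
where the $\xi_n$ are independent standard Gaussian vectors and $s$ is the effective learning rate. Stochastic gradient descent (SGD) has $w_0=1$, and the heavy ball has $w_j=(1-\alpha)\alpha^j$. Quasi-hyperbolic momentum (QHM) [MY19] mixes these two with proportions $1-\nu$ and $\nu$, and Nesterov's method is the case $\nu=\alpha$. Aggregated momentum [LSZG19] and the numerator of AdEMAMix [PAG25] mix several geometric sequences. Delayed gradients are of the same form.

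These methods share one gradient-flow limit, and they are often treated as interchangeable once $s$ is matched. This leaves a basic question.

> **Which ways of remembering past gradients still lead to the global minimum?**

We divide it into two parts.

- For which memory rules does the equilibrium concentrate on the global minimizer of every objective?
- When a rule is biased, which minima does it favor, and by how much?

### 1.1 Continuous-time approximation

Put $t=ns$ and $T=s\sigma^2/2$. When the memory extends over about $1/s$ steps, (1.1) is modeled by
$$\dot X=-k*\nabla f(X)+\sqrt{2T}\,h*\dot W\tag{1.2}$$
with $h=k$, where $k$ is the limiting weight distribution. We allow a general noise filter $h$, so that injected and correlated noise are also covered.

Precisely, a *linear method* keeps finitely many buffers $Z$ for each coordinate and solves
$$dX=(\gamma^\top Z-k_0\nabla f(X))\,dt+\sqrt{2T}\,h_0\,dW,\qquad dZ=(AZ-\beta\nabla f(X))\,dt+\sqrt{2T}\,\Sigma\,dW.\tag{1.3}$$
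All coordinates use the same coefficients and independent, possibly multidimensional, Brownian motions. Here $k_0$ is a scalar, $h_0$ is a row vector, and the eigenvalues of $A$ have negative real parts. We delete buffers that never influence $X$, so that $\gamma^\top e^{tA}\psi\equiv0$ implies $\psi=0$. The kernels, supported on $t\ge0$, are
$$k=k_0\delta_0+\gamma^\top e^{tA}\beta\,dt,\qquad h=h_0\delta_0+\gamma^\top e^{tA}\Sigma\,dt.$$
We require their Laplace transforms to satisfy $\hat k(0)=|\hat h(0)|=1$, which fixes the units of time and temperature. Define
$$\Delta(\omega)=|\hat h(i\omega)|^2-\operatorname{Re}\hat k(i\omega),\qquad\omega\in\mathbb R.$$
We call the method *balanced* if $\Delta\equiv0$. This is the fluctuation–dissipation relation [Kub66].

### 1.2 An intuitive analysis

This subsection is informal. The noise follows a prescribed path $u$ with probability about $\exp(-\|u\|^2/4T)$. Suppose that $u$ lifts the iterate from a minimum to a saddle at relative height $H$, and let $g(t)$ be the gradient seen on the way. Completing a square gives
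$$\tfrac14\|u\|^2=H-\frac1{2\pi}\int\Delta(\omega)\,|\hat g(\omega)|^2\,d\omega+(\text{a square}).$$
For a balanced method the barrier is therefore $H$, and the deepest well holds the iterate longest.

Now suppose $\Delta(\omega_0)\ne0$. Add faint ripples of wavelength $2\pi/\omega_0$ to a slope that is climbed at unit speed. The ripples create no critical point and barely change $H$. They do make $g$ oscillate at frequency $\omega_0$, which changes the cost of each unit of height. On a long slope this effect can reverse the ranking of two wells.

### 1.3 Related work

Global convergence is known for the Langevin diffusion and its discretization [CHS87, RRT17], for the heavy ball [Mon18, GGZ22], and for generalized Langevin equations whose noise is designed to match the memory [CKP23]. These results all start from an explicit Gibbs law. The recipe of [MCF15] describes the diffusions that preserve a prescribed law. It does not say whether a method that fails to preserve the Gibbs law can still find the global minimum.

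The closest work is that of Gadat, Panloup and Pellegrini [GPP13], who study (1.2) with exponential $k$ and $h=\delta_0$. They prove a large deviation principle, and obtain concentration on the global minimizer in one dimension under additional assumptions on the objective. Corollary 3.3 shows that some such assumption is necessary for every memory length. To our knowledge, no necessary condition for general kernels was known.

In machine learning, general memory is studied for convex problems in [OKL19], and the stationary law of QHM on quadratics in [GLZX19]. Heavy-ball momentum is found to have little effect on minimum selection in [XWZ+22, WMW+24], and the first-order effect of memory on trajectories is computed in [CS25]. The effects of momentum at the edge of stability [AAW+26] concern large learning rates, whereas ours occur at arbitrarily small curvature.

The idea that unbalanced noise drives a system uphill comes from the physics of ratchets [MD94, Rei02]. The one-dimensional form of the integral $J_a$ below appears in a formal expansion for colored noise by Bray and McKane [BM89]. Our passage from costs to probabilities follows Freidlin and Wentzell [FW12]. We prove it in full because the noise is degenerate. The characterization of the exponential law in Section 6 goes back to Puri and Rubin [PR70].

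### 1.4 Organization

Section 2 defines double wells and escape barriers, and Section 3 states the results. Section 4 proves the classification, Section 5 computes the barrier of the discrete algorithm, and Section 6 identifies the balanced averaging rules. The appendices contain the stability and probability estimates.

## 2 Preliminaries

**Definition 2.1.** A function $f\in C^\infty(\mathbb R^d)$ is a *double well* if:

- $L:=\sup\|\nabla^2f\|<\infty$, and $\nabla f(x)-\lambda x$ is bounded for some $\lambda>0$;
- $f$ has exactly three critical points, all nondegenerate: two minima $a,b$ and a saddle $c$ of index one.

By Morse theory, $\{f<f(c)\}$ has two components $\Omega_a\ni a$ and $\Omega_b\ni b$. The two unit eigenvectors for the negative eigenvalue of $\nabla^2f(c)$ point into different components. Hence $\dot\Gamma=\nabla f(\Gamma)$ has a solution $\Gamma_a$ running from $a$ to $c$, unique up to a time shift. Set
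$$H_a=f(c)-f(a)=\int|\nabla f(\Gamma_a)|^2dt,\qquad J_a=\int|\nabla^2f(\Gamma_a)\nabla f(\Gamma_a)|^2dt.$$
The ratio $J_a/H_a$ is the mean squared curvature along the way out of the well, and it is our measure of sharpness. For $d=1$ we have $J_a=\int_a^cf'(f'')^2dx$. Every definition and statement about $a$ applies equally to $b$.

A method *selects* $a$ if stationary laws exist and, for every choice of them, the law of the iterate converges weakly to $\delta_a$ as $T\to0$.

**States and controls.** We assume that the weights in (1.1) also come from finitely many buffers. That is, $w_j=\gamma^\top A^{j-1}\beta$ for $j\ge1$, where now $A$ has spectral radius less than one. Writing $g_n=\nabla f(x_n)$ and $u_n=\sigma\xi_n$, the algorithm is
$$x_{n+1}=x_n+s\big(\gamma^\top z_n+w_0(u_n-g_n)\big),\qquad z_{n+1}=Az_n+\beta(u_n-g_n).$$

We treat both time settings together. In discrete time we put $k=h=w$, $\dot x_n=(x_{n+1}-x_n)/s$ and $\langle u,v\rangle=s\sum_nu_n\cdot v_n$. In continuous time $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbb R)$.

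A *control* is a deterministic $u$ that replaces $\sigma\xi_n$ or $\sqrt{2T}\dot W$. Its cost is $I(u)=\frac14\|u\|^2$. The *rest states* $\mathbf a,\mathbf b,\mathbf c$ are the critical points with zero buffers. As is usual in the analysis of momentum, we use the shifted iterate
$$y=x-\gamma^\top A^{-1}z\quad\text{(continuous time)},\qquad y=x+s\gamma^\top(\mathrm{Id}-A)^{-1}z\quad\text{(discrete time)}.$$
Without noise, $\dot y=-\nabla f(x)$. In discrete time with a control, $\dot y=u-g$.

**Lemma 2.2.** There are $L_0>0$ and a positive definite quadratic form $q$, depending only on the kernels and their realization, with the following properties. Let $f$ be a double well with $L\le L_0$ in continuous time, or $sL\le L_0$ in discrete time.

1. The noiseless method applied to $\frac{\lambda'}2|x|^2$ is exponentially stable for every $0<\lambda'\le L$.
2. Every noiseless trajectory converges to a rest state. The states $\mathbf a,\mathbf b$ are asymptotically stable, with open basins $\mathcal D_a,\mathcal D_b$.
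3. Let $\mathcal E=f(y)+q(z)$ in continuous time and $\mathcal E=f(y)+sq(z)$ in discrete time. A state with $\mathcal E<f(c)$ and $y\in\Omega_a$ lies in $\mathcal D_a$.

This smallness condition is assumed whenever barriers are discussed.

**Escape barriers.** A *connection from $a$* is a pair $(x,u)$, defined for all times, such that $x(-\infty)=a$, $x(+\infty)=c$, and $u$, $\dot x$ and $g=\nabla f(x)$ are square integrable. Its *defect* is $\rho=\dot x+k*g-h*u$.

**Definition 2.3.** The lower barrier of $a$ is
$$\underline B_a=\lim_{r\downarrow0}\ \inf\{I(u):(x,u)\text{ is a connection from }a,\ \|\rho\|\le r\}.$$
Let $V_b(\mathbf z)$ be the infimal cost of steering a state $\mathbf z$ into $\mathcal D_b$ in finite time. The upper barrier of $a$ is $\overline B_a=\max\{V_b(\mathbf a),V_b(\mathbf c)\}$.

**Proposition 2.4.** Suppose that the barriers are positive and finite.

1. Let $\tau_a$ be the time needed to go from $\mathbf a$ to a fixed neighborhood of $\mathbf b$ contained in $\mathcal D_b$. For every $\delta>0$,
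$$\mathbb P\big(\underline B_a-\delta\le T\log\tau_a\le\overline B_a+\delta\big)\to1\qquad(T\to0).$$
2. If $\overline B_b<\underline B_a$, the method selects $a$.
3. If $\overline B_b<\underline B_a$ and (1.3) is run from any state with a positive nonincreasing schedule $T(t)\to0$, then $X(t)$ does not converge to $b$ in probability.

Lemma 2.2 and Proposition 2.4 are proved in Appendix A.

Our estimates of the barriers start from one identity. Let $h^\dagger p(t)=\int h(dr)^\top p(t+r)$ be the adjoint of convolution with $h$. Expand $\|\frac12u-h^\dagger p\|^2$ and substitute $h*u=\dot x+k*g-\rho$. For every connection and every square integrable $p$, this gives
$$I(u)=\langle\dot x,p\rangle+\langle k*g,p\rangle-\|h^\dagger p\|^2+\big\|\tfrac12u-h^\dagger p\big\|^2-\langle\rho,p\rangle.\tag{2.1}$$

## 3 Main Results

We first classify the linear methods, then quantify the bias of (1.1), and finally transfer the counterexample to discrete time.

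### 3.1 Selection of the global minimum

**Theorem 1.** Consider a linear method (1.3) in any dimension $d$.

(a) Suppose it is balanced. For every $T>0$ and every smooth $f$ with Lipschitz gradient and $e^{-f/T}$ integrable, there is a stationary solution in which $X$ has density proportional to $e^{-f/T}$.

(b) Suppose it is not balanced. For all $L_1,G>0$ there is a double well with $\sup\|\nabla^2f\|\le L_1$ on which the method selects a local minimum of value at least $\min f+G$. On this objective, no positive nonincreasing schedule $T(t)\to0$ makes $X(t)$ converge in probability to the global minimizer, from any initial state.

Part (a) is essentially classical, and the converse (b) is new. Finding the global minimum looks like a much weaker requirement than preserving the Gibbs law, yet it forces the same condition on the kernels. The theorem rests on two propositions.

**Proposition 3.1.** Let $P$ solve $AP+PA^\top+2\Sigma\Sigma^\top=0$. Under the assumptions of Theorem 1(a), the product of the Gibbs law for $X$ and the law $N(0,TP)$ for the buffers of each coordinate is stationary.

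**Proposition 3.2.** If the method is not balanced, there are double wells on $\mathbb R$, with $L$ arbitrarily small and $|f(a)-f(b)|$ arbitrarily large, for which the upper barrier of the global minimum is less than the lower barrier of the other minimum.

For $d=1$, Theorem 1(b) follows from Propositions 3.2 and 2.4. For $d>1$, add $\frac\lambda2x_i^2$ in each further coordinate. These coordinates decouple and have stationary variance $O(T)$.

**Corollary 3.3.** Call a linear method *reliable* if it selects the global minimum of every double well with $f(a)\ne f(b)$.

(a) Let the noise enter with the gradient ($h=k$), and let $k$ be nonnegative. The method is reliable if and only if $k=\delta_0$ (SGD) or $k=\tau^{-1}e^{-t/\tau}dt$ for some $\tau>0$ (the heavy ball).

(b) Let white noise be added to the parameters ($h=\delta_0$). The method is reliable if and only if $k=\delta_0$.

Thus QHM with $0<\nu<1$ is unreliable, as is every proper mixture of exponential averages and the exponential memory diffusion of [GPP13].

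### 3.2 The size and direction of the bias

We now fix the weights in (1.1) and a small learning rate $s$, and let $\sigma\to0$. This is the limit of large batches. Define
$$\mu=\sum_jjw_j,\qquad\kappa=\frac12\sum_jj(j-1)w_j-\mu^2-\frac16.$$

**Theorem 2.** Let $f$ be a double well on $\mathbb R^d$. As $s\to0$, both $\underline B_a$ and $\overline B_a$ for the algorithm (1.1) equal
$$H_a+\kappa s^2J_a+o(s^2).$$
In particular, suppose $f(a)=f(b)$ and $J_a>J_b$. For every sufficiently small fixed $s$, the algorithm selects the sharper minimum $a$ if $\kappa>0$, and the flatter minimum $b$ if $\kappa<0$.

The Gibbs law would leave positive mass at both minima. By Proposition 2.4, the second term contributes $2\kappa sJ_a/\sigma^2$ to the logarithm of the escape time. This contribution vanishes if $s\to0$ with $\sigma$ fixed, so the theorem is consistent with results on the equivalence of momentum and SGD in that limit.

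**Numerical values.** A geometric sequence of mean $\mu_i$ satisfies $\frac12\sum_j j(j-1)w_j=\mu_i^2$. For a mixture of geometric sequences, $\kappa+\frac16$ is therefore the variance of their means.

| Method | $\kappa+\frac16$ | Example | Favored minimum in the example |
|---|---|---|---|
| SGD, heavy ball | $0$ | $\kappa=-1/6$ for every $\alpha$ | flatter |
| Nesterov | $\alpha^3/(1-\alpha)$ | $\kappa\approx7.12$ at $\alpha=0.9$ | sharper |
| QHM | $\nu(1-\nu)\alpha^2/(1-\alpha)^2$ | $\kappa\approx2.1\times10^5$ at $\nu=0.7$, $\alpha=0.999$ | sharper |
| Delay of $j$ steps | $-j(j+1)/2$ | $\kappa\approx-10.2$ at $j=4$ | flatter |

For every $\alpha\in[1/2,1)$, the methods of Nesterov and Polyak select opposite minima.

### 3.3 Discretization

For a method whose noise enters with the gradient, the Euler scheme for (1.3) with step $s$ is an algorithm of the form (1.1). Exponential buffers with time constants $\tau_i$ have momentum coefficients $1-s/\tau_i$.

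**Theorem 3.** Take an unbalanced method and the objective constructed for Theorem 1(b). For every $\delta>0$ there are $s_0,T_0>0$ such that, for all $s\le s_0$ and $T\le T_0$, the Euler scheme has stationary laws, and each of them puts the iterate within $\delta$ of the non-global minimum with probability at least $1-\delta$.

This includes the limit $s\to0$ at a fixed noise level $\sigma$. The proof is in Appendix B.

## 4 Proof of the Classification

### 4.1 Proof of Proposition 3.1

Let $R=(i\omega-A)^{-1}$. The equation for $P$ gives $2R\Sigma\Sigma^\top R^*=RP+PR^*$. With $\psi=P\gamma+2\Sigma h_0^\top-\beta$, it follows that
$$\Delta(\omega)=|h_0|^2-k_0+\operatorname{Re}\gamma^\top R\psi=|h_0|^2-k_0+\int_0^\infty\gamma^\top e^{tA}\psi\,\cos\omega t\,dt.$$
If $\Delta\equiv0$, letting $\omega\to\infty$ gives $k_0=|h_0|^2$. Uniqueness of the cosine transform then gives $\gamma^\top e^{tA}\psi\equiv0$, so $\psi=0$.

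Let $\pi$ be the product law in the statement, let $\mathcal L$ be the generator, and let $\varphi\in C_c^\infty$. The Ornstein–Uhlenbeck part of $\mathcal L\varphi$ in the buffers integrates to zero. In the remaining terms, integration by parts replaces the factor $\partial_if$ by $T\partial_{x_i}$ and the factor $z_i$ by $TP\nabla_{z_i}$. The latter rule is valid also for singular $P$. Hence
$$\int\mathcal L\varphi\,d\pi=T\sum_{i=1}^d\int\Big[(|h_0|^2-k_0)\,\partial_{x_i}^2\varphi+\psi\cdot\nabla_{z_i}\partial_{x_i}\varphi\Big]d\pi=0.$$
For a diffusion with Lipschitz coefficients, a probability measure that annihilates $\mathcal LC_c^\infty$ is stationary, by Echeverría's theorem [EK86, Theorem 4.9.17]. ∎

### 4.2 A rippled slope

The function $\Delta$ is even, rational and bounded, and $\Delta(0)=0$. Hence $m(\omega)=\Delta(\omega)/\omega^2$ is even, bounded and Lipschitz. We also write $m$ for the corresponding Fourier multiplier. Fix $\omega_0>0$ with $\Delta(\omega_0)\ne0$.

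Choose an even double well $F$ on $\mathbb R$ with critical points $-1,0,1$, such that $F'=1$ on a closed interval $S\subset(-1,0)$. Choose a smooth $\chi\ge0$ supported in the interior of $S$, with $\int\chi=1$. For small $\varepsilon>0$ set
$$\ell=\varepsilon^{-7},\qquad D=\tfrac14\Delta(\omega_0)\int\chi^2,\qquad f'(x)=F'(x/\ell)+\chi(x/\ell)\big(\varepsilon\sin\omega_0x+\varepsilon^2D\big).$$
Constants in this section do not depend on $\varepsilon$. The function $f$ is a double well with $a=-\ell$, $c=0$ and $b=\ell$, and
$$f''(x)=\varepsilon\omega_0\chi(x/\ell)\cos\omega_0x+O(1/\ell).\tag{4.1}$$
Thus $L=O(\varepsilon)$. Integrating the oscillating terms by parts gives
$$H_a-H_b=D\varepsilon^2\ell+O(\varepsilon),\qquad m(\omega_0)J_a=2D\varepsilon^2\ell+O(\varepsilon^3\ell),\qquad J_b=O(1/\ell).\tag{4.2}$$
Both heights are of order $\ell$.

**Lemma 4.1.** Fix $C_0$. For small $\varepsilon$, every connection from $a$ with $\|\rho\|\le C_0$ satisfies
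$$I(u)=H_a-m(\omega_0)J_a+(1+O(\varepsilon))\|e\|^2+O(\varepsilon^3\ell),\qquad e=\tfrac12u-h^\dagger g.$$
The same holds for $b$.

*Proof.* Taking $p=g$ in (2.1) and using Plancherel's theorem,
$$I(u)=H_a-\langle\dot g,m\dot g\rangle+\|e\|^2-\langle\rho,g\rangle.\tag{4.3}$$
Let $v=\dot x-g$ and $N=\varepsilon\sqrt\ell+\|e\|$. Then
$$v=2h*h^\dagger g-k*g-g+2h*e+\rho.$$
The symbol $2|\hat h|^2-\hat k-1$ is smooth and bounded on the imaginary axis and vanishes at zero. Therefore $\|v\|\le C(\|\dot g\|+\|e\|+1)$. We also have $\|\dot g\|\le C\varepsilon\|\dot x\|$ and $\|\dot x\|^2+\|g\|^2=2H_a+\|v\|^2$. For small $\varepsilon$, these three facts give
$$\|v\|+\|\dot g\|+\varepsilon\|\dot x\|+\varepsilon\|g\|\le CN.\tag{4.4}$$

We next show that $\dot g$ is concentrated near the frequencies $\pm\omega_0$. Put $\zeta=\chi(x/\ell)e^{i\omega_0x}$. Where $\zeta\ne0$ we have $g=1+O(\varepsilon)$. Hence $|\zeta|\le C|g|$ and $|(\dot x-1)\zeta|\le C(|v|+\varepsilon|g|)$. By (4.1) and (4.4),
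$$\|\dot\zeta-i\omega_0\zeta\|\le CN,\qquad\|\dot g-\varepsilon\omega_0\operatorname{Re}\zeta\|\le C\varepsilon N.$$
Since $m$ is Lipschitz, the first bound gives $\|(m-m(\omega_0))\zeta\|\le CN$. The multiplier $m$ is bounded and commutes with taking real parts. The second bound therefore gives $\|(m-m(\omega_0))\dot g\|\le C\varepsilon N$, and so
$$\langle\dot g,m\dot g\rangle=m(\omega_0)\|\dot g\|^2+O(\varepsilon N^2).$$

Furthermore,
$$\|\dot g\|^2=\int f''(x)^2\big(f'(x)+v\big)\dot x\,dt=J_a+O(\varepsilon^2\|v\|\|\dot x\|)=J_a+O(\varepsilon N^2).$$
Finally $N\ge\varepsilon^{-2}$, so $|\langle\rho,g\rangle|\le CN/\varepsilon\le C\varepsilon N^2$. Insert these estimates in (4.3) and use $N^2\le2\varepsilon^2\ell+2\|e\|^2$. The argument did not use which minimum the connection starts from. ∎

### 4.3 A control that attains the bound

**Lemma 4.2.** $\overline B_a\le H_a-m(\omega_0)J_a+O(\varepsilon^3\ell)$, and likewise for $b$.

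*Proof.* Let $\delta=\varepsilon^3$ and $\eta=\delta/(4\sup|F''|)$. Starting from $\mathbf a$ at time zero, apply the feedback
$$u=\big(2F'(x/\ell)+\delta\big)\hat h(0)^\top+2\varepsilon\chi(x/\ell)\operatorname{Im}\big[e^{i\omega_0x}\,\hat h(i\omega_0)^*\big]$$
until the time $t_2$ at which $x/\ell$ leaves $(-1-\eta,\eta)$. On this interval $F'\ge-\delta/4$.

*The crossing.* Up to $t_2$, the functions $g$ and $u$ are bounded, and hence so are $z$ and $\dot x$. During a time $r$, the quantities $F'(x/\ell)$ and $\chi(x/\ell)$ change by $O(r/\ell)$. The kernels decay exponentially, at some rate $c_0>0$, and $\hat k(0)=|\hat h(0)|^2=1$. Thus
$$\dot x=F'(x/\ell)+\delta+O\big(\varepsilon\chi(x/\ell)+\ell^{-1}+\delta e^{-c_0t}\big),$$
where the last term comes from switching on the control. After a time $O(1)$, during which $x$ moves by $O(1)$, we have $\dot x\ge\delta/2$. While $x/\ell\in S$ we have $\dot x=1+O(\varepsilon)$. Consequently $x(t_2)=\eta\ell$, $t_2=O(\ell/\delta)$, and the time spent in $\ell S$ is $O(\ell)$.

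At time $t_2$ we have $y=\eta\ell+O(1)$ and $\mathcal E\le f(0)-\delta^2\ell/C+O(1)$. Since $\delta^2\ell=1/\varepsilon$, Lemma 2.2 shows that the state is in $\mathcal D_b$.

*The cost.* Let $t_1$ be the time at which $x=0$. On $[t_1,t_2]$ we have $u=O(\delta)$, so this part costs $O(\delta\ell)$. Now set $x=a$ before time zero, freeze $x$ at $0$ after $t_1$, and set $u=0$ outside $[0,t_1]$. The result is a connection. Its defect vanishes before $t_1$ and is $O(e^{-c_0(t-t_1)})$ afterwards, so Lemma 4.1 applies. It remains to bound $e$.

Let $0\le t\le t_1$. If $\chi(x(t)/\ell)\ne0$, then $x(t+r)=x(t)+r+O(\varepsilon r)$ for $0\le r\le\ell/C$. In all cases, therefore,
$$h^\dagger g=F'(x/\ell)\hat h(0)^\top+\varepsilon\chi(x/\ell)\operatorname{Im}\big[e^{i\omega_0x}\,\hat h(i\omega_0)^*\big]+O\big(\varepsilon^2\chi(x/\ell)+\ell^{-1}\big).$$
It follows that $e=O(\delta+\varepsilon^2\chi(x/\ell))$ on $[0,t_1]$. Also $e=0$ after $t_1$, and $e=O(\exp(c_0t))$ for $t<0$. Hence $\|e\|^2=O(\delta\ell+\varepsilon^4\ell)=O(\varepsilon^3\ell)$, which gives the required bound on $V_b(\mathbf a)$.

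Started from $\mathbf c$, the same feedback keeps $x$ in $[-O(1),\eta\ell]$ and reaches $\mathcal D_b$ at cost $O(\delta\ell)$. This bounds $V_b(\mathbf c)$. For $b$, reflect the construction and omit the terms containing $\chi$. ∎

### 4.4 Proof of Proposition 3.2

Put $B_a=H_a-m(\omega_0)J_a$ and $B_b=H_b-m(\omega_0)J_b$. Lemmas 4.1 and 4.2 give
$$\underline B_a\ge B_a-O(\varepsilon^3\ell),\qquad\overline B_a\le B_a+O(\varepsilon^3\ell),$$
and likewise for $b$. By (4.2),
$$H_a-H_b=(D+O(\varepsilon))\,\varepsilon^{-5},\qquad B_a-B_b=(-D+O(\varepsilon))\,\varepsilon^{-5}.$$
Since $D\ne0$, the deeper well has the smaller barrier, by a margin that dominates $\varepsilon^3\ell=\varepsilon^{-4}$. As $\varepsilon\to0$ we have $L\to0$ and $|f(a)-f(b)|\to\infty$. ∎

## 5 Estimate of the Escape Barrier

This section proves Theorem 2. Time is discrete, $f$ and $w$ are fixed, and constants do not depend on $s$. Put $\bar g_n=\frac12(g_n+g_{n+1})$ and $e=\frac12u-w^\dagger\bar g$.

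### 5.1 The cost of a connection

Let $\phi(\omega)=\frac12(1+e^{-i\omega})\sum_jw_je^{-ij\omega}$. A Taylor expansion at zero shows that
$$\operatorname{Re}\phi-|\phi|^2=|e^{i\omega}-1|^2\,m(\omega),\qquad m(0)=\kappa+\tfrac16,$$
where $m$ is now smooth and periodic. Taking $p=\bar g$ in (2.1) gives
$$I(u)=\langle\dot x,\bar g\rangle+s^2\langle\dot g,m\dot g\rangle+\|e\|^2-\langle\rho,\bar g\rangle.\tag{5.1}$$

**Lemma 5.1.** Fix $C_0$, and consider connections from $a$ with $I(u)\le C_0$ and $\|\rho\|\le s^3$. For small $s$:

1. $I(u)\ge H_a+\frac12\|e\|^2-Cs^2$.
2. For each fixed $C_1$, uniformly over those connections with $\|e\|\le C_1s$,
$$I(u)=H_a+\kappa s^2J_a+\|e\|^2+o(s^2).$$

*Proof.* *A priori bounds.* We have $\dot x+g=(g-w*g)+w*u+\rho$ and $\|g-w*g\|\le Cs\|\dot g\|\le Cs\|\dot x\|$. Also $\langle\dot x,g\rangle=H_a+O(s\|\dot x\|^2)$. Hence
$$\|\dot x\|^2+\|g\|^2=\|\dot x+g\|^2-2\langle\dot x,g\rangle\le C+Cs\|\dot x\|^2.$$
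So $\|\dot x\|$, $\|g\|$ and $\|\dot g\|$ are bounded. Then $\sup|g_n|^2\le2\|g\|\|\dot g\|\le C$, and $x$ stays in a fixed ball.

Let $v=\dot x-g=2w*w^\dagger\bar g-w*g-g+2w*e+\rho$. The symbol acting on $g$ vanishes at frequency zero, so
$$\|v\|\le C(s+\|e\|),\qquad\sup|\dot x_n|\le C+s^{-1/2}\|v\|.\tag{5.2}$$
The sum $\langle\dot x,\bar g\rangle$ is the trapezoidal rule for $\int\nabla f\cdot dx=H_a$. Its error is at most $Cs^2\sup|\dot x_n|\,\|\dot x\|^2\le Cs^2+Cs^{3/2}\|e\|$. Together with (5.1), this proves part 1.

*Expansion.* Assume $\|e\|\le C_1s$. By (5.2), $\|v\|=O(s)$ and $\sup|\dot x_n|\le C$. Put $G_n=\nabla^2f(x_n)g_n$. Then $\|\dot g-G\|=O(s)$ and $\|\dot G\|\le C$. Since $|m(\omega)-m(0)|\le C|e^{i\omega}-1|$,
$$\langle\dot g,m\dot g\rangle=(\kappa+\tfrac16)\|G\|^2+O(s).$$
The leading error term of the trapezoidal rule, together with $\|v\|=O(s)$, gives
$$\langle\dot x,\bar g\rangle=H_a+\frac{s^2}{12}\cdot s\sum_n\nabla^3f(x_n)[g_n,g_n,\dot x_n]+O(s^3).$$
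The function $\Psi=\nabla f^\top\nabla^2f\,\nabla f$ vanishes at $a$ and $c$. Telescoping $\Psi(x_{n+1})-\Psi(x_n)$ yields
$$0=s\sum_n\nabla^3f(x_n)[g_n,g_n,\dot x_n]+2\|G\|^2+O(s).$$
Thus (5.1) becomes $I(u)=H_a+\kappa s^2\|G\|^2+\|e\|^2+O(s^3)$.

*Identification of the limit.* We show that $\|G\|^2\to J_a$ along any sequence of such connections with $s\to0$. Let $\tilde x$ be the linear interpolation of $x$ on the grid $s\mathbb Z$. It is uniformly bounded and uniformly Lipschitz, and $\|\dot{\tilde x}-\nabla f(\tilde x)\|_{L^2}=O(s)$. Since $\int\dot{\tilde x}\cdot\nabla f(\tilde x)\,dt=H_a$, we get $\|\nabla f(\tilde x)\|_{L^2}^2\to H_a$.

Shift time so that $f(\tilde x)$ first reaches $f(a)+H_a/2$ at time zero. Every subsequence has a further subsequence converging locally uniformly to a bounded solution of $\dot\Gamma=\nabla f(\Gamma)$, with $\Gamma(0)\in\Omega_a\setminus\{a\}$. Such a solution tends to $a$ backward in time. Forward in time it tends to a critical point that is not a minimum, hence to $c$. So it is $\Gamma_a$.

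Now $\nabla f(\tilde x)\to\nabla f(\Gamma_a)$ pointwise, and the $L^2$ norms converge. Hence the convergence holds in $L^2$. The Hessians are bounded and converge pointwise, so
$$\|G\|=\|\nabla^2f(\tilde x)\nabla f(\tilde x)\|_{L^2}+O(s)\to\sqrt{J_a}.\qquad∎$$

### 5.2 Proof of Theorem 2

*Lower bound.* It suffices to consider connections with $\|\rho\|\le s^3$ and $I(u)\le H_a+|\kappa|J_as^2$. By part 1 of Lemma 5.1 they have $\|e\|=O(s)$. Part 2 then gives $\underline B_a\ge H_a+\kappa s^2J_a-o(s^2)$.

*Upper bound.* The shifted iterate can be prescribed freely. Given a sequence $y$, the choices $x=w*y$ and $u=\dot y+\nabla f(x)$ solve the controlled recursion exactly. We take $y_n=Y(ns)$, where $Y$ runs from $a$ to $c$ and solves
$$\dot Y=\big(\mathrm{Id}+s(\mu+\tfrac12)\nabla^2f(Y)\big)\nabla f(Y).$$
Such an orbit exists for small $s$. Indeed, the time-reversed flow strictly decreases $f$ away from critical points. Its unstable manifold at $c$ is a curve tangent to the negative eigenspace of $\nabla^2f(c)$. One branch of this curve enters $\Omega_a$ and converges to $a$.

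Write $Q=\nabla f(Y)$ and $Q_1=\nabla^2f(Y)Q$. The first three derivatives of $Y$ are $O(|Q|)$. Moreover $|Q(t+r)|\le e^{C|r|}|Q(t)|$ and $\int|Q|^2dt\le2H_a$. Since the weights decay geometrically, Taylor's formula at $t=ns$ gives, with errors $O(s^2|Q|)$,
$$\dot y_n=Q+s(\mu+1)Q_1,\qquad g_n=Q-s\mu Q_1,\qquad(w^\dagger\bar g)_n=Q+\tfrac s2Q_1.$$
Therefore $e=\frac12(\dot y+g)-w^\dagger\bar g$ has norm $O(s^2)$. Also $I(u)\le C$ and $\rho=0$. Lemma 5.1 gives $I(u)=H_a+\kappa s^2J_a+o(s^2)$.

Now fix $s$. Replacing $y_n$ by $a$ for all very negative $n$ changes $y$ arbitrarily little in $\ell^2$, and hence changes the cost arbitrarily little. The resulting trajectory starts at $\mathbf a$ and converges to $\mathbf c$. As $\mathcal D_b$ is open, it remains only to show that $V_b(\mathbf c)=0$.

Let $\mathsf n$ be the unit eigenvector for the negative eigenvalue at $c$ that points into $\Omega_b$. From $\mathbf c$, move $y$ to $c+\eta\mathsf n$ and hold it there for $n_0$ steps. The buffers are driven by $\dot y$, so afterwards $|z|\le C\varrho^{n_0}\eta/s$ for some $\varrho<1$. Also $f(y)\le f(c)-\eta^2/C$. If $n_0$ is large, depending on $s$ but not on $\eta$, then $\mathcal E<f(c)$ for all small $\eta$, and the state is in $\mathcal D_b$. The cost tends to zero with $\eta$. Hence $\overline B_a\le H_a+\kappa s^2J_a+o(s^2)$.

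Part 1 of Proposition 2.4 implies $\underline B_a\le\overline B_a$, so both barriers have the stated expansion. The selection statement follows from part 2. ∎

## 6 On Averages of Past Gradients

We prove Corollary 3.3. The kernels listed there give the overdamped and the kinetic Langevin diffusions. Their stationary laws are unique [MSH02] and have the Gibbs marginal, so these methods are reliable by Laplace's method. Conversely, a reliable method is balanced by Theorem 1(b). It remains to solve $\Delta\equiv0$. Write $k=k_0\delta_0+k_1(t)\,dt$.

In case (b), $\Delta(\omega)=1-k_0-\int k_1(t)\cos\omega t\,dt$. This vanishes identically only if $k=\delta_0$.

In case (a), put $\Theta=2\hat k-1$, so that $4\Delta(\omega)=|\Theta(i\omega)|^2-1$. Balance means $\Theta(p)\Theta(-p)\equiv1$. Thus $-p$ is a pole of $\hat k$ exactly when $p$ is a zero of $\Theta$, with the same order.

If $k_1\equiv0$, the method is SGD. Otherwise $\hat k$ has poles. The Laplace transform of a nonnegative function is singular at its abscissa of convergence. Hence there is a real pole $-p_0<0$, and every pole $-p$ has $\operatorname{Re}p\ge p_0$. For any such $p$,
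$$\tfrac12=\hat k(p)=\int\operatorname{Re}e^{-pt}\,k(dt)\le\int e^{-p_0t}\,k(dt)=\tfrac12.$$
Equality forces $p=p_0$, because $k_1$ is positive on an interval. Since $\hat k'(p_0)<0$, this zero of $\Theta$ is simple. Using $\Theta(0)=1$, we obtain $\Theta(p)=(p_0-p)/(p_0+p)$. That is, $k=p_0e^{-p_0t}dt$. ∎

In probabilistic terms, balance says that the distance between two independent ages drawn from $k$ again has law $k$. This is the property studied in [PR70]. Nonnegativity is needed, since the signed kernel with $\hat k(p)=(1+p^2)/(1+p)^2$ is also balanced.

## 7 Conclusion

A linear method that selects the global minimum of every double well must satisfy the fluctuation–dissipation relation. Among averages of stochastic gradients, this leaves only SGD and the heavy ball. For discrete algorithms at small learning rates, the leading bias is governed by the number $\kappa$, which depends on the first two moments of the weights and has opposite signs for Polyak's and Nesterov's momentum at the usual coefficients.

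We took the noise to be isotropic and Gaussian in order to isolate the effect of memory. State-dependent noise produces a bias of its own [AIMM24], and we have not studied how the two interact. It also remains to extend Theorem 2 to objectives with many wells, and to treat adaptive preconditioners.

## A Technical Details for Section 2

### A.1 Proof of Lemma 2.2

At $\lambda'=0$, the linear system for one coordinate has one simple marginal eigenvalue, and the others are stable. The marginal eigenvalue moves to $-\lambda'+O(\lambda'^2)$ in continuous time, and to $1-s\lambda'+O(s^2\lambda'^2)$ in discrete time. This proves part 1. Linearization then gives the stability of $\mathbf a$ and $\mathbf b$.

Let $q(z)=\vartheta z^\top Qz$, summed over coordinates, where $\vartheta>0$ is small, and take $L_0\le\vartheta$.

In continuous time choose $Q$ with $A^\top Q+QA=-\mathrm{Id}$. Since $|\nabla f(y)-g|\le CL|z|$,
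$$\dot{\mathcal E}\le-|g|^2-\vartheta|z|^2+C\vartheta|z||g|\le-\tfrac12(|g|^2+\vartheta|z|^2).$$

In discrete time choose $Q$ with $A^\top QA-Q=-\mathrm{Id}$, so that $Q\succeq\mathrm{Id}$. For $0\le r\le1$,
$$f(y_n-rsg_n)\le f(y_n)+rs\big(-|g_n|^2+E_n\big),\qquad q(z_{n+1})\le q(z_n)-\vartheta|z_n|^2+E_n,$$
where $E_n=C\vartheta(|z_n||g_n|+|g_n|^2)\le\frac14(|g_n|^2+\vartheta|z_n|^2)$. Thus $\mathcal E$ decreases by at least $\frac s2(|g_n|^2+\vartheta|z_n|^2)$ at step $n$. Moreover $f\le\mathcal E_n$ on the segment from $y_n$ to $y_{n+1}$.

In both settings $\mathcal E$ is coercive, so trajectories are bounded and $(g,z)\to0$. The critical points are isolated, which gives part 2. If $\mathcal E<f(c)$, the path of $y$, interpolated linearly in discrete time, never leaves its component of $\{f<f(c)\}$. This gives part 3. ∎

### A.2 Proof of Proposition 2.4

Let $T(\cdot)$ be nonincreasing; it is constant in parts 1 and 2. On a bounded window $[t,t+M]$, the trajectory is a Lipschitz function of its initial state and of the noise path $\mathcal W=\int_t^{\cdot}\sqrt{2T}\,dW$, in the supremum norm. This covers discrete time, because $s\sigma\xi_n$ has the law of an increment of $\mathcal W$ over time $s$. In that case all times are grid times, and controls are replaced by their cell averages, which does not raise their cost.

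We use two Gaussian estimates. Fix $M,\eta>0$ and $0<\theta_1<\theta_2$. If $T(t)$ is small, then
$$\mathbb P\Big(\big\|\mathcal W-\textstyle\int u\big\|_\infty\ge\eta\ \text{ for all }u\text{ with }I(u)\le\theta_2\Big)\le e^{-\theta_1/T(t)},\tag{A.1}$$
$$\mathbb P\Big(\big\|\mathcal W-\textstyle\int u\big\|_\infty<\eta\Big)\ge\tfrac12e^{-I(u)/T(t+M)}\quad\text{for each }u.\tag{A.2}$$
For constant $T$, (A.1) is Schilder's theorem [FW12, Chapter 3]. The complementary event is convex and symmetric, so Anderson's inequality extends the bound to decreasing $T$. Estimate (A.2) follows from the Cameron–Martin formula and the symmetry of the ball.

*Step 0: confinement.* Write $\nabla f(x)$ as $\lambda x$ plus a bounded term, and note that $\lambda\le L$. By Lemma 2.2, the state is the sum of an exponentially decaying term, a bounded term, and a Gaussian term whose variance vanishes with the temperature.

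Stationary laws therefore exist, by the Krylov–Bogoliubov theorem. There is also a compact set $\mathcal C$ that contains the state at time $t$ with probability tending to one. This holds uniformly in $t$ as $T\to0$, for stationary solutions and for solutions started at rest. For annealed solutions it holds as $t\to\infty$. The same decomposition shows that controls of bounded cost keep bounded sets of states uniformly bounded for all time.

*Step 1: staying near $a$.* Let $0<\theta_1<\theta_2<\underline B_a$. Suppose a control on $[0,t_1]$ steers a state within $r$ of $\mathbf a$ to a state within $r$ of $\mathbf c$. Extend the control by zero. Extend $x$ linearly to $a$ and to $c$ over one unit of time at each end, and then by constants. The defect of this connection is a sum of terms of size $O(r)$ that decay exponentially away from the times $0$ and $t_1$. Hence $\|\rho\|\le Cr$, with $C$ independent of $t_1$ and of the control. We can therefore fix $r$ so small that every such control costs more than $\theta_2$.

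Let $U$ be the ball of radius $r$ about $\mathbf a$. Let $K$ be the closure of the set of states reachable from $U$ at cost at most $\theta_2$. The set $K$ is compact, is forward invariant under the noiseless flow, and does not contain $\mathbf c$. Thus $K\subset\mathcal D_a\cup\mathcal D_b$. It is connected, because the set reachable at each fixed time is connected and contains $\mathbf a$. Hence $K\subset\mathcal D_a$. Fix a compact neighborhood $K'\subset\mathcal D_a$ of $K$.

Compact subsets of $\mathcal D_a$ are attracted uniformly to $\mathbf a$. So there are $t_0\ge1$ and $\eta_0>0$ such that every control on $[0,t_0]$ of cost at most $\eta_0$ brings $K$ within $r/2$ of $\mathbf a$. Put $M=t_0(\lfloor\theta_2/\eta_0\rfloor+1)$. A control on $[0,M]$ of cost at most $\theta_2$ costs at most $\eta_0$ on one of the blocks of length $t_0$.

By (A.1), a process that is in $U$ at time $t$ therefore returns to $U$ after a time between $1$ and $M$, without leaving $K'$, except with probability $e^{-\theta_1/T(t)}$. For $0<\theta<\theta_1$ put $\Lambda=\int_t^{t'}e^{-\theta/T(r)}dr$. Summing over successive returns and using the monotonicity of $T$,
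$$\mathbb P\big(\text{the process visits }U\text{ and later leaves }K'\text{ during }[t,t']\big)\le e^{-(\theta_1-\theta)/T(t)}(1+\Lambda).\tag{A.3}$$

*Step 2: reaching $a$.* Let $\overline B_b<\theta_0<\theta$, and let $U$ be any open neighborhood of $\mathbf a$. Every state can be steered into $U$ at cost less than $\theta_0$. To do so, follow the noiseless flow until it is close to a rest state, apply a control that takes this rest state into $\mathcal D_a$, and follow the noiseless flow again.

By compactness and (A.2), there is $M'$ such that a process in $\mathcal C$ at time $t+jM'$ visits $U$ within time $M'$ with conditional probability at least
$$p_j=\tfrac12\exp\big(-\theta_0/T(t+(j+1)M')\big).$$
Suppose $\Lambda=1$, and sum over the windows contained in $[t,t']$. Monotonicity of $T$ gives
$$\sum_jp_j\ge e^{(\theta-\theta_0)/T(t)}\,\frac{1-o(1)}{2M'}\to\infty\qquad\text{as }T(t)\to0.$$
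By Step 0 and Markov's inequality, the windows that start in $\mathcal C$ carry at least half of this sum, with probability tending to one. The probability that this happens and $U$ is never visited is at most $\exp(-\frac12\sum_jp_j)$. Hence
$$\mathbb P\big(\text{the process visits }U\text{ during }[t,t']\big)\to1\qquad\text{if }\Lambda=1\text{ and }T(t)\to0.\tag{A.4}$$

*Step 3: conclusion.* For constant $T$, the condition $\Lambda=1$ means $t'-t=e^{\theta/T}$. Part 1 follows from (A.3), and from (A.4) with $a$ and $b$ exchanged.

For parts 2 and 3 choose $\overline B_b<\theta_0<\theta<\theta_1<\theta_2<\underline B_a$. For a stationary solution, (A.3) and (A.4) show that the state at time $t'$ is in $K'$ with probability tending to one. The set $K'$ is attracted uniformly to $\mathbf a$, and the noise is negligible over bounded times. So the stationary laws converge to $\delta_{\mathbf a}$.

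For an annealed solution there are two cases. If $\int^\infty e^{-\theta/T(r)}dr=\infty$, the same argument shows that the state is in $K'$ with probability tending to one along a sequence of times. If the integral is finite, Step 2 shows that the process visits $U$ at a late time with positive probability. By (A.3) with $t'=\infty$, it then stays in $K'$ forever with positive probability. In both cases, uniform attraction gives $\limsup_{t\to\infty}\mathbb P(|X(t)-a|<\delta)>0$ for every $\delta>0$. This proves part 3. ∎

## B Technical Details for Section 3

### B.1 Proof of Theorem 3

The additional coordinates decouple, so we may take $d=1$. Relabel the minima so that $a$ is the non-global one. Then $\overline B_b<\underline B_a$ for the continuous system. We repeat Appendix A.2 with the sets, windows and controls of the continuous system.

If $\mathsf M$ is the stable matrix used in Step 0, then $\|(\mathrm{Id}+s\mathsf M)^n\|\le Ce^{-ns/C}$ uniformly for small $s$. So Step 0 holds for the Euler scheme, uniformly in $s$.

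The other steps use the Markov property, the estimates (A.1) and (A.2), and a comparison with controlled trajectories on finitely many bounded windows. Suppose that the initial state lies in a fixed compact set, that $I(u)\le\theta_2$, and that $\|\mathcal W-\int u\|_\infty<\eta$. The controlled trajectory is uniformly Hölder continuous with exponent $1/2$. By Gronwall's inequality, the Euler iterates stay within $C(\eta+\sqrt s)$ of it. Rounding times to the grid costs a further $O(\sqrt s)$.

For small $\eta$ and $s_0$, every comparison in Steps 1 to 3 therefore remains valid, including the final attraction of $K'$ to within $\delta$ of $\mathbf a$. The resulting bounds are uniform in $s\le s_0$. ∎
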